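\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{{\rm E}}

\begin{document}

\title[The M-P Law for Quaternion Sample Covariance Matrices]
{A Real-Variable Proof of the Mar\v{c}enko--Pastur Law for Quaternion
Sample Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 15B52, 60F15; Secondary 15B33}

\begin{abstract}
Let $\mathbf X_n$ be a $p\times n$ matrix of independent quaternion random
variables that have a common mean and a common variance $\sigma^2>0$ and
satisfy the Lindeberg condition. Li, Bai and Hu proved that the empirical
spectral distribution of $n^{-1}\mathbf X_n\mathbf X_n^*$ converges almost
surely to the Mar\v{c}enko--Pastur law when $p/n\to y\in(0,\infty)$. We give
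a short proof under the same assumptions. At a negative real point the
resolvent is itself a quaternion matrix, and the limiting equation for its
trace is monotone. As a result, the proof needs no structure theorem for
inverses, no truncation of the matrix and no complex analysis.

\medskip
\noindent{\bf Keywords:} Quaternion matrices, Mar\v{c}enko--Pastur law,
Lindeberg condition.
\end{abstract}

\maketitle

\section{Introduction}

Quaternion matrices form, with real and complex ones, the three symmetry
classes that Dyson \cite{Dy} identified in quantum mechanics. It is therefore
natural to ask that the basic limit theorems of random matrix theory hold in
all three. For sample covariance matrices the basic theorem is that of
Mar\v{c}enko and Pastur \cite{MP}. Its version for independent complex entries
under the Lindeberg condition is \cite[Theorem 3.10]{BS}, and Li, Bai and Hu
\cite{LBH} extended this version to quaternion entries. The purpose of this
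paper is to give a simpler proof of their theorem.

We begin with notation. The empirical spectral distribution (ESD) $F^A$ of a
Hermitian matrix $A$ is the uniform distribution on its eigenvalues, counted
with multiplicity. The Mar\v{c}enko--Pastur (M-P) law $G$ with parameters $y$
and $\sigma^2$ has density
\begin{equation}\label{density}
g(x)=\frac{\sqrt{(b-x)(x-a)}}{2\pi xy\sigma^2},\qquad a<x<b,
\end{equation}
where $a=\sigma^2(1-\sqrt y)^2$ and $b=\sigma^2(1+\sqrt y)^2$, together with
an atom of mass $1-1/y$ at $0$ if $y>1$. The Stieltjes transform
$\int(x-z)^{-1}dF(x)$ of a distribution $F$ on $[0,\infty)$ will be used only
at points $z=-t$ with $t>0$. We write $I(\cdot)$ for an indicator.

A quaternion is a matrix
\[
x=\begin{pmatrix}\alpha&\beta\\-\bar\beta&\bar\alpha\end{pmatrix},
\qquad\alpha,\beta\in\mathbb C,
\]
and its conjugate $\bar x$ is its conjugate transpose. Real numbers are
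identified with real multiples of the identity. Thus $x$ is real exactly when
$x=\bar x$. The real part is $\Re x=(x+\bar x)/2$, and the norm
$\|x\|=(\bar xx)^{1/2}$ is multiplicative. The variance of a random quaternion
is $\E\|x-\E x\|^2$. A $p\times n$ quaternion matrix is also a $2p\times2n$
complex matrix, and adjoints, inverses, eigenvalues and the order $\le$ are
understood in this sense. Throughout, $\tr$ denotes \emph{one half} of the
complex trace. Hence $\tr AB=\tr BA$, and a Hermitian quaternion matrix
$A=(a_{jl})$ has $\tr A=\sum_ja_{jj}$ and $\tr A^2=\sum_{j,l}\|a_{jl}\|^2$.

\begin{thm}[Li, Bai and Hu \cite{LBH}]\label{main}
For each $n$, let $\mathbf X_n=(x_{jk}^{(n)})$ be a $p\times n$ matrix of
independent quaternion random variables with common mean $\mu$ and common
variance $\sigma^2>0$. Suppose that $y_n=p/n\to y\in(0,\infty)$ and that, for
every $\eta>0$,
\begin{equation}\label{lind}
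L_n(\eta)=\frac1{np}\sum_{j,k}\E\|x_{jk}^{(n)}\|^2
I\big(\|x_{jk}^{(n)}\|>\eta\sqrt n\big)\to0 .
\end{equation}
Then, almost surely, the ESD of $\mathbf S_n=n^{-1}\mathbf X_n\mathbf X_n^*$
converges weakly to the M-P law with parameters $y$ and $\sigma^2$.
\end{thm}

\begin{remark}
The four real components of an entry may be dependent or degenerate, so real
and complex entries are included. The matrices for different $n$ may depend on
one another in any way.
\end{remark}

The proof in \cite{LBH} first replaces $\mathbf X_n$ by a truncated,
centralized and rescaled matrix. It then studies
$(\mathbf S_n-z\mathbf I)^{-1}$ for $\Im z>0$. This is not a quaternion
matrix, and its $2\times2$ blocks are described by a structure theorem of Yin,
Bai and Hu \cite{YBH}.

The shortest earlier proof of an M-P theorem that we know is Yaskov's
\cite{Y1}, and it is the closest to ours. It treats real matrices with i.i.d.\
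columns, so it does not cover Theorem \ref{main}: the complex columns of
$\mathbf X_n$ come in dependent pairs and need not be isotropic. We follow
Yaskov in removing one column at a time, a method found earlier in
\cite{SB,BZ}, and in estimating quadratic forms without truncating the matrix.
Lemma \ref{quad} is a quaternion version of his estimates
\cite[Proposition 2.1]{Y1} and \cite[Theorem 4.6]{Y2}. Resolvents at negative
real points are also a known tool. Yaskov uses them to prove a converse of the
M-P theorem \cite[Lemma 3.2]{Y3}, and monotone equations such as \eqref{limit}
are familiar in communication theory \cite{TH}. For the use of bounded
differences on spectral distributions, see \cite{GL}.

The simplification here comes from running the whole argument at $z=-t<0$.
There the resolvent is a quaternion matrix, and its quadratic forms are
nonnegative real numbers. A quaternion column is then removed by a scalar
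formula, and the structure theorem is not needed. Positivity also removes
three steps that the proof in \cite{Y1} takes even for real entries: bounding
denominators from below through imaginary parts, identifying subsequential
limits with the correct root of a complex quadratic, and using concentration
to close the equation for the mean. The single deterministic inequality
\eqref{key} replaces all three. Apart from elementary facts, we quote only
McDiarmid's inequality and the Stone--Weierstrass theorem.

Section 2 contains the two lemmas on which the proof rests, and Section 3
proves Theorem \ref{main}. Section 4 records three standard facts that do not
involve matrices.

\section{Preliminaries}

\begin{lemma}\label{rank}
Let $A\ge0$ be a $p\times p$ quaternion matrix, $v$ a $p\times1$ quaternion
vector and $t>0$. Put $B=(A+t\mathbf I)^{-1}$ and
$R=(A+vv^*+t\mathbf I)^{-1}$. Then $B$ is a quaternion matrix, $q=v^*Bv$ is a
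nonnegative real number, and
\begin{equation}\label{sm}
v^*Rv=\frac q{1+q},\qquad 0\le\tr B-\tr R\le\frac1t .
\end{equation}
\end{lemma}

\begin{proof}
Interpolating $1/(x+t)$ at the eigenvalues of $A$ shows that $B$ is a real
polynomial in $A$, hence a quaternion matrix. Since $B\ge0$, the quaternion
$q$ is self-conjugate and nonnegative, so it is a real number $q\ge0$.

The usual Sherman--Morrison computation now applies. Multiplying
$B-R=Rvv^*B$ on the right by $v$ gives $Rv=Bv/(1+q)$. This proves the identity
in \eqref{sm}, and also
\[
\tr B-\tr R=\frac{v^*B^2v}{1+q}.
\]
The right side lies in $[0,1/t]$ because $0\le B^2\le B/t$.
\end{proof}

Applying the lemma to two vectors with the same $A$ gives the following.

\begin{col}\label{swap}
For $A$ and $t$ as above and any $p\times1$ quaternion vectors $v,w$,
\[
\big|\tr(A+vv^*+t\mathbf I)^{-1}-\tr(A+ww^*+t\mathbf I)^{-1}\big|\le1/t .
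\]
\end{col}

\begin{lemma}\label{quad}
Let $\mathbf x$ be a column of independent quaternion random variables
$x_1,\dots,x_p$ with mean $0$ and variance $1$. Let $B=(b_{jl})$ be a
nonrandom quaternion matrix with $0\le B\le\mathbf I$. Then, for every $K>0$,
\[
\E|\mathbf x^*B\mathbf x-\tr B|\le
K\sqrt p+2\sum_j\E\|x_j\|^2I(\|x_j\|>K)+\sqrt{2p}.
\]
\end{lemma}

\begin{proof}
Put $\xi_j=\|x_j\|^2I(\|x_j\|\le K)$, $\zeta_j=\|x_j\|^2-\xi_j$ and
$w_{jl}=\Re(\bar x_jb_{jl}x_l)$. The $b_{jj}$ are real numbers in $[0,1]$, and
\[
\mathbf x^*B\mathbf x-\tr B=\sum_jb_{jj}(\xi_j-\E\xi_j)
+\sum_jb_{jj}(\zeta_j-\E\zeta_j)+2\sum_{j<l}w_{jl}.
\]
The first term has second moment at most $\sum_j\E\xi_j^2\le K^2p$. The second
has absolute mean at most $2\sum_j\E\zeta_j$. In the third,
$\E w_{jl}^2\le\|b_{jl}\|^2$. Distinct $w_{jl}$ are orthogonal: some index
occurs in only one of the two factors, and their product is real-linear in the
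corresponding centered variable. So the third term has second moment at most
$4\sum_{j<l}\|b_{jl}\|^2\le2\tr B^2\le2p$. The Cauchy--Schwarz inequality
finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{main}}

We omit the superscript $(n)$. The main step is to show that, for each fixed
$t>0$,
\begin{equation}\label{goal}
u_n:=\frac1n\tr(\mathbf S_n+t\mathbf I)^{-1}\longrightarrow
u:=y\int\frac{dG(x)}{x+t}\qquad\text{a.s.}
\end{equation}

\subsection{Rescaling and centralization}

Dividing the entries by $\sigma$ preserves \eqref{lind} and divides the
eigenvalues by $\sigma^2$. So we take $\sigma=1$.

Let $e$ be the $n\times1$ vector with all entries $n^{-1/2}$, and let
$P=\mathbf I-ee^*$. Then
\[
n\mathbf S_n=(\mathbf X_nP)(\mathbf X_nP)^*+(\mathbf X_ne)(\mathbf X_ne)^* .
\]
Subtracting $\mu$ from every entry leaves $\mathbf X_nP$ unchanged, so by
Corollary \ref{swap} it changes $u_n$ by at most $1/(nt)$. It also preserves
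\eqref{lind}, since
\[
\|x-\mu\|^2I(\|x-\mu\|>2\eta\sqrt n)\le4\|x\|^2I(\|x\|>\eta\sqrt n)
\]
as soon as $\eta\sqrt n\ge\|\mu\|$. In proving \eqref{goal} we may therefore
take $\mu=0$.

\subsection{Completion of the proof}

Let $\mathbf x_1,\dots,\mathbf x_n$ be the quaternion columns of
$\mathbf X_n$, so that $\mathbf S_n=n^{-1}\sum_k\mathbf x_k\mathbf x_k^*$.

\subsubsection{Random part}

The columns are independent, and by Corollary \ref{swap} replacing one of them
changes $u_n$ by at most $1/(nt)$. Lemma \ref{mcd} gives
\[
{\rm P}(|u_n-\E u_n|\ge\varepsilon)\le2e^{-2nt^2\varepsilon^2},
\qquad\varepsilon>0.
\]
By the Borel--Cantelli lemma, $u_n-\E u_n\to0$ a.s.

\subsubsection{Mean convergence}

Put $f(s)=s/(1+s)$ and
\[
\mathbf R_k=\Big(\mathbf S_n-\frac1n\mathbf x_k\mathbf x_k^*
+t\mathbf I\Big)^{-1},\qquad
q_k=\frac1n\mathbf x_k^*\mathbf R_k\mathbf x_k .
\]
Take the trace of
$\mathbf I=(\mathbf S_n+t\mathbf I)^{-1}
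(t\mathbf I+n^{-1}\sum_k\mathbf x_k\mathbf x_k^*)$ and divide by $n$. By the
identity in \eqref{sm},
\begin{equation}\label{exact}
y_n=tu_n+\frac1n\sum_{k=1}^nf(q_k).
\end{equation}
The M-P law satisfies the corresponding equation (Lemma \ref{mp})
\begin{equation}\label{limit}
y=tu+f(u).
\end{equation}
Since $f$ is increasing and $1$-Lipschitz on $[0,\infty)$, these two equations
give
\begin{equation}\label{key}
\begin{split}
t|u_n-u|&\le|tu_n+f(u_n)-tu-f(u)|\\
&\le|y_n-y|+\frac1n\sum_{k=1}^n|q_k-u_n| .
\end{split}
\end{equation}
By the inequality in \eqref{sm},
\[
nt\,|q_k-u_n|\le1+
\big|\mathbf x_k^*(t\mathbf R_k)\mathbf x_k-\tr(t\mathbf R_k)\big| .
\]
The quaternion matrix $t\mathbf R_k$ is independent of $\mathbf x_k$ and
satisfies $0\le t\mathbf R_k\le\mathbf I$. Apply Lemma \ref{quad}
conditionally on it, with $K=\eta\sqrt n$, and insert the result in
\eqref{key}. We obtain
\[
t^2\,\E|u_n-u|\le t|y_n-y|+\eta\sqrt{y_n}+2y_nL_n(\eta)+\frac{1+\sqrt{2p}}n .
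\]
Letting $n\to\infty$ and then $\eta\to0$ shows that $\E u_n\to u$. Together
with the random part, this proves \eqref{goal}.

\subsubsection{Completion of the proof of Theorem \ref{main}}

Almost surely, \eqref{goal} holds for all rational $t>0$ at once. Since
$u_n=y_n\int(x+t)^{-1}dF^{\mathbf S_n}(x)$ and $y_n\to y>0$, Lemma \ref{cont}
shows that $F^{\mathbf S_n}\to G$ weakly on this event. \qed

\section{Appendix}

The following facts are classical. We include proofs of the last two, because
they are usually stated for complex arguments.

\begin{lemma}[McDiarmid's inequality \cite{Mc}]\label{mcd}
Let $Z$ be a real measurable function of $n$ independent random vectors.
Suppose that changing any one argument changes the function by at most $c$.
Then, for every $\varepsilon>0$,
\[
{\rm P}(|Z-\E Z|\ge\varepsilon)\le2\exp\big(-2\varepsilon^2/(nc^2)\big).
\]
\end{lemma}

\begin{lemma}\label{mp}
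Let $G$ be the M-P law with parameters $y$ and $\sigma^2=1$, and let $t>0$.
Then $u=y\int(x+t)^{-1}dG(x)$ satisfies $y=tu+u/(1+u)$.
\end{lemma}

\begin{proof}
For $s\ge0$ put $c=s+1+y$ and $r=2\sqrt y\le c$. The substitution
$x=1+y+r\cos\theta$ gives
\begin{align*}
J(s)&:=\frac1\pi\int_a^b\frac{\sqrt{(b-x)(x-a)}}{x+s}\,dx\\
&=\frac1\pi\int_0^\pi\Big(c-r\cos\theta-\frac{c^2-r^2}{c+r\cos\theta}\Big)
d\theta=c-\sqrt{c^2-r^2}.
\end{align*}
In particular $J(0)=2\min(1,y)$. By \eqref{density} and partial fractions,
\begin{align*}
2tu&=2\max(y-1,0)+J(0)-J(t)\\
&=-(t+1-y)+\sqrt{(t+1-y)^2+4ty}.
\end{align*}
Hence $tu^2+(t+1-y)u=y$, which is the stated equation.
\end{proof}

\begin{lemma}\label{cont}
Let $F_n$ and $F$ be probability distributions on $[0,\infty)$, and let
$h_t(x)=1/(x+t)$. If $\int h_t\,dF_n\to\int h_t\,dF$ for every rational $t>0$,
then $F_n\to F$ weakly.
\end{lemma}

\begin{proof}
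The integrals converge for every function in the uniformly closed linear span
$V$ of these $h_t$. This span contains $h_sh_t=(h_s-h_t)/(t-s)$ for rational
$s\ne t$, and it contains $h_t^2$ by letting $s\to t$. So $V$ is an algebra.
It separates points and vanishes nowhere, hence $V=C_0[0,\infty)$ by the
Stone--Weierstrass theorem. Thus $F_n\to F$ vaguely, and also weakly because
$F$ has total mass one.
\end{proof}

\end{document}
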